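# Recall by Quantum Annealing in the Hopfield Model with Few Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which configuration a quantum annealer returns when it is run on the transverse field Hopfield model. For one or two stored patterns and a field decaying as $e^{-t/T}$, the answer is exact for every number of qubits $N$. The output is distributed as the result of a single classical Glauber sweep of an initially blank network, at inverse temperature $\pi T$. For any fixed number of random patterns and $T\propto N$, we find the large-$N$ probability of error-free recall under exponential and linear schedules, provided the overlaps between the patterns satisfy a stability condition. This condition holds for at least 84% of triples of patterns. With five or more patterns, there is a positive fraction of samples in which the recalled memory is not a ground state.

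## I. Introduction

The Hopfield network [1] stores $p$ binary patterns $\xi^\mu\in\{\pm1\}^N$ in the couplings of an Ising model. It recalls them by updating one neuron at a time, usually with thermal noise [2]. In the quantum version the noise is replaced by a transverse field,

$$
H=-\frac12\sum_{i\ne j}J_{ij}\sigma_i^z\sigma_j^z-\Gamma\sum_i\sigma_i^x,\qquad J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu .\tag{1}
$$

Nishimori and Nonomura [3] found that $\Gamma$ acts much like a temperature in equilibrium. The natural dynamics of (1) is quantum annealing [4], in which $\Gamma$ is lowered to zero and the spins are then measured.

Xie and Kamenev [5] studied this process for dilute memories, $p<\log_2N$. They reduced the model to a few large spins and obtained a critical gap of order $N^{-1/3}$. A two-level Landau–Zener estimate then gave an annealing time $T\sim N$ for reaching the ground state. Earlier, Knysh [6] had argued that, for finitely many binary patterns, the disorder steers the annealer toward the lowest pattern at the critical point. Neither work determines the distribution of the output, which is what matters for a memory.

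For $p=1$, Eq. (1) is the Lipkin–Meshkov–Glick (LMG) model. Its annealing has been treated numerically, in the harmonic approximation [7,8], and semiclassically through the Painlevé II equation [9,10]. The semiclassical approach extends to several modes with an isotropic quartic interaction [11], but binary patterns give an anisotropic one.

Exact finite-size results exist for other driven systems, through the theory of integrable time-dependent Hamiltonians [12]. The closest to ours is that of Li, Chernyak and Sinitsyn [13]. They annealed noninteracting Ising spins with a BCS driver and found a Gibbs distribution that can be generated spin by spin. Product formulas and a logarithmic threshold similar to ours also occur in atom–molecule conversion [14].

Here we ask which memory the annealer (1) recalls, and with what probability. For $p\le2$ and an exponential schedule, we show that the analogy between quantum and thermal noise becomes an identity: one anneal equals one Glauber sweep. In particular, a single pattern is recalled without error, up to a global sign, with probability

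$$
\prod_{j=1}^{N-1}\frac1{1+e^{-2\pi jT/N}} .\tag{2}
$$

To our knowledge, this finite-size solution is new even for the LMG model.

We then treat any fixed $p$ with $T\propto N$, under a stability condition on the pattern overlaps. The large-$N$ form of (2) survives, also for a linear schedule, with $T$ multiplied by an explicit sample-dependent factor. However, the recalled memory need not be the lowest one. For $p\ge5$, a positive fraction of random samples have a large-$N$ ground state probability that tends to zero as $T/N$ grows. The expectations of Refs. [5,6] fail for these samples.

Section II defines the problem. Section III solves it for $p\le2$, and Section IV treats more patterns. Section V lists what remains open. Three appendices contain the longer estimates.

## II. The Recall Problem

We consider two schedules,

$$
\Gamma(t)=e^{-t/T}\quad(t\in\mathbb R),\qquad\qquad \Gamma(t)=-t/T\quad(t\le0).\tag{3}
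$$

In both, $1/T$ is the sweep rate at $\Gamma=1$. The system starts at a time $t_0\to-\infty$ in the state $|+\rangle$, with all spins along $x$. The *output* is the result of measuring every $\sigma_i^z$ at the end.

These limits exist. Let $\phi(t)$ be a real normalized ground state of $H(t)$, and let $\mathcal U$ be the propagator. Duhamel's formula gives, up to a phase,

$$
\|\mathcal U(t,t_0)\phi(t_0)-\phi(t)\|\le\int_{t_0}^t\|\dot\phi\|\,dt'.\tag{4}
$$

At fixed $N$, the vector $\phi$ is analytic in $1/\Gamma$ near zero, where it equals $|+\rangle$. The right side of (4) is therefore $O(1/\Gamma(t))$. At the end of the exponential schedule, the probabilities converge because $\Gamma(t)$ is integrable.

We compare the output with a classical *sweep* at inverse temperature $\beta$. All neurons start blank, $\sigma_i=0$, and are visited once each in a uniformly random order. When visited, neuron $i$ follows the Glauber rule

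$$
\Pr(\sigma_i=\pm1)=\frac{e^{\pm\beta b_i}}{2\cosh\beta b_i},\qquad b_i=h\xi_i^1+\sum_{j\neq i}J_{ij}\sigma_j .\tag{5}
$$

Here $h$ is an optional cue, which corresponds to adding $-h\sum_i\xi^1_i\sigma_i^z$ to (1). We set $h=0$ except in Theorem 1 and its proof.

The large-$N$ results will be expressed through

$$
\Pi(\theta)=\prod_{j=1}^\infty\frac1{1+e^{-2\pi j\theta}} .\tag{6}
$$

## III. $p=1$ and $p=2$ cases

**Theorem 1.** *Let $p\le2$, with arbitrary $N$, patterns, cue $h$ and $T>0$. Under the exponential schedule, the output of the annealer has the same distribution as the output of one sweep at $\beta=\pi T$.*

The proof allows each spin its own transverse field. Consider

$$
H(t)=-J\sum_{i<j}\sigma_i^z\sigma_j^z-h\sum_i\sigma_i^z-\sum_iz_i\sigma_i^x,\qquad z_i=\gamma_ie^{-t/T}.\tag{7}
$$

**Proposition 1.** *For all real $J,h$ and all $\gamma_i>0$, the final value of $M=\sum_i\sigma_i^z$ is distributed as $M_N$ in the walk*

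$$
M_0=0,\qquad\Pr(M_{j+1}=M_j\pm1\mid M_j)=\frac1{1+e^{\mp2\pi T(h+JM_j)}} .\tag{8}
$$

*Proof.* We use the strategy of Ref. [12]: deform the parameters without changing the result, until the transitions separate in time.

*One spin.* The Hamiltonian $-b\sigma^z-z\sigma^x$ is Demkov's model [15]. Put $y=Tz$ and $a=-\frac12-iTb$. The Bessel recurrences show that

$$
c_\uparrow=\sqrt y\,J_a(y),\qquad c_\downarrow=-i\sqrt y\,J_{a+1}(y)
$$

solves the Schrödinger equation. This solution points up as $y\to0$. As $y\to\infty$, one has $|c_\uparrow\pm c_\downarrow|^2\to(2/\pi)e^{\pm\pi Tb}$. By unitarity, a spin starting in $|+\rangle$ ends up pointing up with probability $1/(1+e^{-2\pi Tb})$.

*Commuting operators.* Let $E_{ij}$ exchange spins $i$ and $j$, and let $\bar E_{ij}=\sigma_j^zE_{ij}\sigma_j^z$. Both commute with $M$, and hence with the Ising part of (7). They satisfy $E_{ij}+\bar E_{ij}=1+\sigma_i^z\sigma_j^z$. For distinct $\gamma$'s define

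$$
A_i=z_i\sigma_i^x+h\sigma_i^z+J\sum_{j\ne i}\left(\frac{\gamma_iE_{ij}}{\gamma_i-\gamma_j}+\frac{\gamma_i\bar E_{ij}}{\gamma_i+\gamma_j}\right).\tag{9}
$$

These have the form of Knizhnik–Zamolodchikov operators for the group of signed permutations [16]. The static integrability of the LMG model is also known [17]. We verify directly the one property we need.

The operator $E_{ij}$ commutes with $\sigma_i^x+\sigma_j^x$, and $\bar E_{ij}$ commutes with $\sigma_i^x-\sigma_j^x$. Therefore

$$
\left[\frac{\gamma_iE_{ij}}{\gamma_i-\gamma_j}+\frac{\gamma_i\bar E_{ij}}{\gamma_i+\gamma_j},\;z_i\sigma_i^x+z_j\sigma_j^x\right]=z_i[E_{ij}+\bar E_{ij},\sigma_i^x]=z_i[\sigma_i^z\sigma_j^z,\sigma_i^x].
$$

In $[A_i,H]$, this cancels the commutator of $z_i\sigma^x_i$ with the Ising bond $(i,j)$. The two terms containing $h$ cancel each other. Thus, with $\partial_i=\gamma_i\,\partial/\partial\gamma_i$,

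$$
[A_i,H]=0,\qquad \partial_iH=T\,\partial_tA_i .\tag{10}
$$

*Independence of the fields.* By (10) and Duhamel's formula, $\mathcal U=\mathcal U(t,t_0)$ obeys

$$
\partial_i\,\mathcal U=-iT\,[A_i(t)\,\mathcal U-\mathcal U A_i(t_0)].
$$

Let $\rho$ be the ground state projector of $H(t_0)$. It commutes with $A_i(t_0)$, and perturbation theory gives $\partial_i\rho=O(e^{t_0/T})$. For any function $f$, we also have $[f(M),A_i(t)]=z_i(t)[f(M),\sigma_i^x]$. Consequently

$$
\partial_i\,\mathrm{Tr}\big[f(M)\,\mathcal U\rho\,\mathcal U^\dagger\big]=O(e^{-t/T}+e^{t_0/T}).
$$

The singular terms of (9) have dropped out. The bound is therefore locally uniform in $\gamma\in(0,\infty)^N$, and it extends by continuity to coinciding fields. Letting $t_0\to-\infty$ and $t\to\infty$ shows that the final law of $M$ does not depend on $\gamma$.

*Separating the last spin.* Take $\gamma_1=\dots=\gamma_{N-1}=1$ and $\gamma_N\ge1$, and fix a large time $R$. By (4), the state at $t=-R$ is $|+\rangle$ up to a phase and an error $O(e^{-R/T})$. This is uniform in $\gamma_N$, because $-\sum_i\gamma_i\sigma_i^x$ has gap at least 2.

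On $[-R,R]$, pass to the interaction picture of $-z_N\sigma_N^x$. In this picture the integral of $\sigma_N^z$ over any subinterval is $O(1/\gamma_N)$. An integration by parts in Duhamel's formula shows that the terms containing $\sigma_N^z$ can be dropped as $\gamma_N\to\infty$. The first $N-1$ spins then evolve on their own, and the last one stays in $|+\rangle$.

For $t>R$, drop the first $N-1$ transverse fields, at a cost $O(e^{-R/T})$. The magnetization $M_{N-1}$ of these spins is then conserved. The last spin solves the one-spin problem with $b=h+JM_{N-1}$, starting from an arbitrarily large field. Sending $\gamma_N\to\infty$ and then $R\to\infty$ gives the last step of (8). Induction on $N$ finishes the proof. ∎

*Proof of Theorem 1.* Flip spins so that $\xi_i^1=1$ for all $i$. This preserves $|+\rangle$. For $p=1$, the model is (7) with $J=1/N$ and equal fields. Both the quantum output and the sweep are invariant under permutations of the sites, and by Proposition 1 they have the same law of $M$. Hence they coincide.

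For $p=2$, the couplings equal $2/N$ within each of the two sets $\{i:\xi_i^2=\pm1\}$ and vanish between them. Both processes factorize into two copies of the previous case. ∎

**Corollary.** *Let $p=1$, $h=0$ and $q=e^{-2\pi T/N}$, with the exponential schedule. The output differs from the pattern at exactly $k$ sites with probability*

$$
P_N(k)=\frac{q^k+q^{N-k}}2\,\frac{(q;q)_N}{(q^2;q^2)_k\,(q^2;q^2)_{N-k}},\qquad (x;x)_n=\prod_{j=1}^n(1-x^j).\tag{11}
$$

*In particular, $P_N(0)+P_N(N)$ equals (2). If $T=c\ln N$ with fixed $c>0$, then in probability*

$$
|M|/N\to\max\{0,\;1-1/(2\pi c)\}.\tag{12}
$$

*Proof.* After $r$ steps up and $k$ steps down, the walk moves up with probability $q^k/(q^k+q^r)$. At fixed $q$, Eq. (11) follows by induction on $r+k$ from

$$
(q^k+q^r)(1-q^{r+k})=q^k(1-q^{2r})+q^r(1-q^{2k}).
$$

For (12), it suffices by symmetry to consider $k=xN\le N/2$. Up to normalization and a factor between 1 and 2, $P_N(k)$ equals $q^ke^{-F(k)-F(N-k)}$, where

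$$
F(k)=-\sum_{j>k}\ln(1-q^{2j})=\sum_{n\ge1}\frac{q^{2n(k+1)}}{n(1-q^{2n})}.
$$

The last series lies between its first term and $\pi^2/6$ times that term. So $F(xN)=N^{1-x/x_*+o(1)}$ uniformly in $x\in[0,1]$, with $x_*=1/(4\pi c)$.

Values $x\le\min(x_*,\frac12)-\epsilon$ are thus suppressed faster than any power of $N$ relative to $x=\frac12$. If $x_*<\frac12$, then $F\to0$ for $x\ge x_*+\epsilon/2$. There the weights decay as $q^k=N^{-2\pi cx}$, so the range $x\ge x_*+\epsilon$ is negligible too. ∎

With this schedule, a macroscopic overlap appears sharply at $T=(\ln N)/2\pi$, long before error-free recall. For $T/N\to\theta$, Eq. (2) tends to $\Pi(\theta)$, which reaches 90% at $\theta\approx0.368$. For large $\theta$ it takes the Landau–Zener form $1-\Pi\simeq e^{-2\pi\theta}$. For small $\theta$, one has instead $\ln\Pi\simeq-\pi/(24\theta)$.

## IV. $p\ge3$ case

We use the large spins of Ref. [5]. Set $\xi_i^1=1$, and group together the sites with the same vector $(\xi_i^1,\dots,\xi_i^p)$. There are $L=2^{p-1}$ such blocks, with vectors $K_l$ and sizes $N_l=r_lN$. Each block keeps its maximal total spin during the evolution. Define the overlap matrix $W_N$, which has zero diagonal, by

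$$
\sum_lr_lK_lK_l^\top=1+W_N/\sqrt N .
$$

The mean-field energy per spin is

$$
U_\Gamma(m)=\frac{|m|^2}2-\sum_lr_l\sqrt{\Gamma^2+(K_l\cdot m)^2},\qquad m\in\mathbb R^p .
$$

Put $\Gamma=1-\tau/\sqrt N$ and $m=\Gamma N^{-1/4}u$. If $r_l\to1/L$ and $W_N\to W$, then $N(U_\Gamma+\Gamma)/\Gamma$ converges to

$$
V_\tau(u)=-\frac12u^\top(\tau+W)u+\frac38|u|^4-\frac14\sum_\mu u_\mu^4 .\tag{13}
$$

Suppose the largest eigenvalue $\lambda$ of $W$ is simple, with unit eigenvector $v$. At $\tau=-\lambda$, two minima $\pm u(\tau)$ emerge from the origin along $v$. We call $W$ **regular** if these minima continue, with positive definite Hessian, to all $\tau>-\lambda$. They need not remain global minima.

Appendix A shows that, for regular $W$, the vector $u(\tau)/\sqrt{2\tau}$ tends to a coordinate vector, up to sign. We denote its index by $\mu(W)$. The appendix also shows that regularity is an open condition, with $\mu(W)$ locally constant.

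**Theorem 2.** *Fix $p$. Suppose that $N_l=N/L+O(\sqrt N)$, that $W_N$ tends to a regular matrix $W$, and that $T/N\to\theta\in(0,\infty)$. Then, for either schedule in (3),*

$$
\Pr\big(\text{output}=\pm\xi^{\mu(W)}\big)\to\Pi(\kappa\theta),\qquad\kappa=3-2\sum_\mu v_\mu^4 .\tag{14}
$$

The case $p=1$ is regular, with $\kappa=1$. The value $0.368$ found above therefore also applies to the linear schedule.

For independent unbiased patterns, the variables $(N_l-N/L)/\sqrt N$ converge in law. The limit $W$ has independent standard Gaussian entries above the diagonal. By Skorokhod's representation the convergence may be taken almost sure, so Theorem 2 applies whenever this $W$ is regular. Fractions of samples refer to this limiting law.

At $\Gamma=0$, the energy of pattern $\mu$ is

$$
\tfrac12(p-N)-\tfrac12(W_N^2)_{\mu\mu}.\tag{15}
$$

Thus the lowest pattern is selected by the longest row of $W$, whereas the branch $u(\tau)$ is selected by the top eigenvector.

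**Theorem 3.** *(a) For $p=3$, with probability at least $2-2/\sqrt3\approx0.845$, the matrix $W$ is regular and $\mu(W)$ labels the lowest pattern.*

*(b) For every fixed $p\ge5$, with positive probability, $W$ is regular and $\mu(W)$ does not label a lowest pattern. For these samples, under either schedule with $T/N\to\theta\in(0,\infty)$,*

$$
\limsup_{N\to\infty}\Pr(\text{output is a ground state})\le\frac1{e^{2\pi\theta}-1}.
$$

*Proof of Theorem 3.* Part (a) is proved in Appendix C.

For (b), put $\ell=\frac32|u|^2-\tau$. A nonzero critical point of (13) is an eigenvector of $W+\mathrm{diag}(u_\mu^2)$ with eigenvalue $\ell$. Its Hessian is

$$
V_\tau''=\ell-W-3\,\mathrm{diag}(u_\mu^2)+3uu^\top .\tag{16}
$$

Positivity on $u^\perp$ forces $\ell$ to be the largest eigenvalue of $W+\mathrm{diag}(u_\mu^2)$. So $\ell\ge\lambda$ along a regular branch.

Now adjoin to a regular $W$ a block $W'$ whose eigenvalues are all below $\lambda$. The branch is unchanged, and its Hessian gains the positive block $\ell-W'$. Hence $W\oplus W'$ is regular, with the same $\mu$.

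Take $(W_{12},W_{13},W_{23})=(4,3,1)$, which is regular with $\mu=1$ by Appendix C. Its characteristic polynomial $x^3-26x-24$ is negative at $x=5.5$, so $\lambda>5.5$. Set $W_{45}=5.3$, and let all remaining entries vanish. The resulting matrix is regular with $\mu=1$, but $(W^2)_{11}=25<(W^2)_{44}$.

These properties persist in a neighborhood, which has positive Gaussian measure. There, by (14) and (15), the ground state probability is asymptotically at most $1-\Pi(\kappa\theta)$. Since $\kappa\ge1$, this is at most $\sum_{j\ge1}e^{-2\pi j\theta}$. ∎

*Proof of Theorem 2.* We show that the limiting recall probability depends only on $\kappa\theta$, and then read it off from Section III. Constants $c,C$ are independent of $N$.

*The classical branch.* Let $\lambda_N,v_N$ be the top eigenvalue and eigenvector of $W_N$. Put $\Gamma_1=1+\lambda_N/\sqrt N$ and $\omega=|\Gamma-\Gamma_1|^{1/2}$. The following lemma is proved in Appendix A.

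**Lemma 1.** *For large $N$ there is a smooth curve $m(\Gamma)$, $0\le\Gamma<\Gamma_1$, of critical points of $U_\Gamma$ such that*

$$
|m|\le C\omega,\qquad U_\Gamma''(m)\ge c\omega^2,\qquad d_l:=\sqrt{\Gamma^2+(K_l\cdot m)^2}\ge c .
$$

*The sign of $K_l\cdot m(0)$ is the entry of $K_l$ with index $\mu(W)$. For $\omega^2=o(N^{-1/2})$ and a suitable sign of $v_N$,*

$$
m=(1+o(1))\sqrt{2/\kappa}\;\omega\,v_N+O(\sqrt N\omega^3).\tag{17}
$$

For $\Gamma>\Gamma_1$ set $m=0$. Define angles by $\sin\vartheta_l=K_l\cdot m/d_l$ and $\cos\vartheta_l=\Gamma/d_l$, so that $m=\sum_lr_lK_l\sin\vartheta_l$. Let $G$ be the $p\times L$ matrix with columns $\sqrt{r_l}\cos\vartheta_l\,K_l$, and set

$$
D=\mathrm{diag}(d_l),\qquad B=D-G^\top G,\qquad\zeta_l=\sqrt{r_l}\;d\vartheta_l/d\Gamma .
$$

Since $U_\Gamma''=1-GD^{-1}G^\top$, we have $B\ge c\omega^2$ on both sides of $\Gamma_1$.

*Boson representation.* Let $\Sigma_l^{x,y,z}$ be the sums of the Pauli matrices in block $l$. With $n_l=a_l^\dagger a_l$, the Holstein–Primakoff representation reads

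$$
\Sigma^x_l=N_l-2n_l,\quad\Sigma_l^z=\sqrt{2N_l}\,\tilde x_l,\quad\Sigma_l^y=-\sqrt{2N_l}\,\tilde p_l,\quad\frac{\tilde x_l+i\tilde p_l}{\sqrt2}=\Big(1-\frac{n_l}{N_l}\Big)_+^{1/2}a_l .
$$

We write $\hat x_l,\hat p_l$ for the canonical operators, defined without the square root, and put $\mathcal N=1+\sum_ln_l$. The spin operators act on the whole Fock space and commute with the projector onto the physical states $n_l\le N_l$. Every trial vector below has $\|\mathcal N\psi\|=o(N)$, so projecting it changes it by $o(1)$.

Pass to the frame rotated by $\mathcal R=\exp(\frac i2\sum_l\vartheta_l\Sigma_l^y)$. The definition of the angles cancels the terms proportional to $\sqrt{N_l}\,\tilde x_l$. Up to a scalar, the Hamiltonian in this frame is exactly

$$
\tilde H=2\sum_ld_ln_l-\Big|G\tilde x-\sqrt{2/N}\sum_lK_l\sin\vartheta_l\,n_l\Big|^2-\dot\Gamma\sqrt{N/2}\;\zeta\cdot\tilde p .
$$

Now use $|(1-y)_+^{1/2}-1+y/2|\le y^2$, valid for $y\ge0$. Again up to a scalar,

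$$
\tilde H=H_2+H_3+H_4-\dot\Gamma\sqrt{N/2}\;\zeta\cdot\hat p+H_{\rm rem},\qquad H_2=\hat p^\top D\hat p+\hat x^\top B\hat x .\tag{18}
$$

Here $H_3$ is an odd cubic polynomial in $\hat x,\hat p$ with coefficients $O(|\vartheta|N^{-1/2})$. The term $H_4$ is a quartic polynomial with coefficients $O(1/N)$. For bounded $\Gamma$, the remainder satisfies

$$
\|H_{\rm rem}\psi\|\le C\left(\frac{|\vartheta|\,\|\mathcal N^{5/2}\psi\|+|\zeta|\,\|\mathcal N^{3/2}\psi\|}{N^{3/2}}+\frac{\|\mathcal N^3\psi\|}{N^2}\right).\tag{19}
$$

Let $\phi_\Gamma$ be the Gaussian ground state of $H_2$, and let $\Phi(\Gamma)=\mathcal R\phi_\Gamma$. Put $g=(\kappa/N)^{1/3}$. For $S\ge1$, the critical window is

$$
\Gamma=\Gamma_1-g^2s,\qquad|s|\le S .
$$

Call its ends $\Gamma_{\rm in}$ (at $s=-S$) and $\Gamma_{\rm out}$ (at $s=S$). Appendix B proves the following.

**Lemma 2.** *Up to phases, the state of the annealer at $\Gamma_{\rm in}$ is $\Phi(\Gamma_{\rm in})$, and the evolution from $\Gamma_{\rm out}$ to the end takes $\Phi(\Gamma_{\rm out})$ to $|\xi^{\mu(W)}\rangle$. The errors vanish in norm when $N\to\infty$ and then $S\to\infty$.*

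*Inside the window.* Fix $S$, and use (18) in the unrotated frame $\vartheta=\zeta=0$. Denote the matrix $G$ in this frame by $G_0$, and put $B_0=\Gamma_1-G_0^\top G_0$. The matrix $B_0$ annihilates the unit vector $e=G_0^\top v_N/\sqrt{\Gamma_1}$. On $e^\perp$ it is at least $cN^{-1/2}$, because $\lambda$ is simple.

Write $\hat x=Xe+x_\perp$. Let $\phi_\perp$ be the ground state of the $x_\perp$ oscillators at $\Gamma=\Gamma_1$. Consider vectors

$$
\Psi_f=g^{1/4}f(w)\,\phi_\perp,\qquad w=\sqrt g\,X,
$$

with $f$ in a bounded subset of the Schwartz space. On such vectors, each factor $X$ costs $O(N^{1/6})$, each factor $x_\perp$ costs $O(N^{1/8})$, and each momentum costs $O(1)$.

The expansion of $\tilde x_l$ contains the term $-\hat x_l^3/(4N_l)$. The coefficient of $X^4$ in $H_4$ is therefore

$$
\frac{\Gamma_1}{2N}\sum_l\frac{e_l^4}{r_l}=\frac{1+o(1)}{2NL}\sum_l(K_l\cdot v)^4=\frac{\kappa+o(1)}{2N}.
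$$

The other terms of $H_4$ contribute $O(N^{-3/8})$. The $\Gamma$ dependence of the $x_\perp$ oscillators contributes $O(N^{-5/12})$, and (19) contributes $O(1/N)$. All three are $o(g)$.

The window lasts a time $O(1/g)$, and $ds/dt=(1+o(1))\,g/(\kappa\theta)$ for both schedules. By Duhamel's formula, $\Psi_{f(s)}$ follows the true evolution, up to a phase and an error $o(1)$, provided

$$
i\,\partial_sf=\kappa\theta\left(-\partial_w^2-sw^2+\tfrac12w^4\right)f .\tag{20}
$$

Solutions of (20) with Schwartz initial data stay bounded in the Schwartz space on $[-S,S]$. This is the standard propagation of regularity [18]. It applies because, with $h_0=-\partial_w^2+w^4/2$, the operator $[w^2,h_0]h_0^{-1}$ is bounded on the domain of every power of $h_0$.

*The ends of the window.* We claim that $\Phi(\Gamma_{\rm in})=\Psi_{f_-}+o(1)$ and $\Phi(\Gamma_{\rm out})=\Psi_{f_+}+o(1)$, for the normalized Gaussians

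$$
f_-\propto e^{-\sqrt S\,w^2/2},\qquad f_+\propto e^{-\sqrt{2S}\,(w-\sqrt S)^2/2}.
$$

The state $\phi_\Gamma$ is proportional to $e^{-x^\top Qx/2}$, where $QDQ=B$. Thus $Q$ is the matrix geometric mean of $D^{-1}$ and $B$, which is monotone in both arguments [19]. It follows that changing $D$ and $B$ by factors $1+o(1)$, as quadratic forms, changes $\phi_\Gamma$ by $o(1)$. At $\Gamma_{\rm in}$ we have $B=B_0+g^2S$, which gives the first claim.

At $\Gamma_{\rm out}$ we have $\omega^2=g^2S$ and $B=B_0+O(N^{-2/3})$. By (17),

$$
e^\top Be=-\omega^2+\tfrac32\sum_le_l^2\vartheta_l^2+o(\omega^2)=(2+o(1))\,\omega^2 .
$$

Since $N^{-2/3}\ll\omega N^{-1/4}$, the entries mixing $e$ with $e^\perp$ are negligible. So $B=(1+o(1))(B_0+2\omega^2ee^\top)$ as quadratic forms, which gives the width of $f_+$.

The rotation is $\mathcal R=e^{-i\bar x\cdot\tilde p}$, where

$$
\bar x=\big(\sqrt{N_l/2}\;\vartheta_l\big)_l=\sqrt{N/2}\;G_0^\top m/\Gamma+O(N^{-1/2}).
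$$

By Duhamel's formula, replacing $\tilde p$ by $\hat p$ costs $O(|\bar x|N^{-1}N^{1/2})=O(N^{-1/3})$. So $\mathcal R$ acts as the translation by $\bar x$. By (17), its component along $e$ is $(1+o(1))\sqrt{S/g}$, which gives the center of $f_+$.

The rest of $\bar x$ is $O(1)$ within the range of $G_0^\top$, where the Gaussian has width at least $cN^{1/8}$. It is $O(N^{-1/2})$ in the remaining directions, where the width is of order one. These shifts are negligible, and the claim follows.

*Comparison with one pattern.* Let $\mathcal A_S(\kappa\theta)$ be the modulus of the amplitude from $f_-$ to $f_+$ under (20). Combining the steps above with Lemma 2,

$$
\lim_{S\to\infty}\limsup_{N\to\infty}\Big|\,|\langle\xi^{\mu(W)}|\psi_{\rm final}\rangle|-\mathcal A_S(\kappa\theta)\Big|=0 .
$$

The same statement, with the same $\mathcal A_S$, holds for $p=1$ with the exponential schedule and $T=\kappa\theta N$. In that case the squared amplitude tends to $\Pi(\kappa\theta)/2$, by (11). It therefore does so in general. Spin-flip symmetry gives the same probability for $-\xi^{\mu(W)}$, which proves (14). ∎

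## V. Conclusions and Outlook

For one or two memories and an exponential schedule, a quantum anneal is statistically identical to one Glauber sweep at $\beta=\pi T$. This gives the full output distribution at every size and speed.

For a fixed number of memories with a regular overlap matrix, the branch followed by the annealer has a single critical point, at $\Gamma_1$. The probability of error-free recall at $T\simeq\theta N$ then tends to $\Pi(\kappa\theta)$. For such samples, the time scale $T\sim N$ of Ref. [5] is correct for recalling *a* memory. For $p\ge5$, it can fail to produce the ground state, however large the ratio $T/N$ is chosen.

We have not treated non-regular samples with $p\ge3$, in which the followed minimum becomes degenerate during the anneal. We have also not determined how the regular fraction depends on $p$, or whether the wrong memory can already be selected for $p=3$ or $4$. Our estimates are not uniform in $p$, so a growing number of patterns remains open as well.

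## Appendix A: The classical branch

*The limit of a regular branch.* Along a stable branch, $d|u|^2/d\tau=2u^\top(V_\tau'')^{-1}u>0$. Stationarity gives

$$
\tfrac12|u|^4\le u^\top(\tau+W)u\le\tfrac32|u|^4 .
$$

So the branch neither returns to zero nor escapes to infinity at finite $\tau$, and $|u|^2$ is of order $\tau$ for large $\tau$.

Any limit point $y$ of $u/\sqrt\tau$ is a nonzero critical point of (13) with $W=0$ and $\tau=1$, and its Hessian is nonnegative. Its nonzero coordinates all satisfy $y_\mu^2=\ell$. If there were two of them, (16) would have the eigenvalue $-2\ell<0$, on a vector orthogonal to $y$ within its support. Hence $y$ is $\pm\sqrt2$ times a coordinate vector. By continuity of the branch, the limit point is unique. We choose the sign of the branch so that this limit is positive.

*Proof of Lemma 1.* In the scaled variables,

$$
N(U_\Gamma+\Gamma)/\Gamma=-\tfrac12u^\top(\tau+W_N)u+Q_N(u).
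$$

The function $Q_N$ is even and vanishes to fourth order at the origin. It converges locally, with all derivatives, to the quartic part of (13). Note that $\tau+\lambda_N=\sqrt N\omega^2$ for $\Gamma<\Gamma_1$. We construct the curve in three pieces.

Near the bifurcation, put $u=\rho(v_N+w)$ with $w\perp v_N$. Stationarity reads

$$
(\tau+W_N)(v_N+w)=\rho^{-1}\nabla Q_N\big(\rho(v_N+w)\big).
$$

The right side is smooth in $(\rho^2,w)$ and is $O(\rho^2)$. Since $\lambda$ is simple, the implicit function theorem applies to $(\tau,w)$ for $\rho\le\rho_0$, uniformly in $N$. It gives

$$
w=O(\rho^2),\qquad\tau+\lambda_N=\tfrac12(\kappa+o(1))\rho^2+O(\rho^4).
$$

The smallest Hessian eigenvalue is $(\kappa+o(1))\rho^2+O(\rho^4)$. This proves (17), together with the required bounds on the first piece.

On any compact interval of $\tau>-\lambda$, regularity and the implicit function theorem continue the curve near $u(\tau)$. Its scaled Hessian is uniformly positive there.

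For $\tau\ge\tau_0$, put $\eta^2=1-\Gamma^2$ and $m=\eta y$. Then

$$
\eta^{-3}\nabla U_\Gamma=\eta^{-2}\left[y-\sum_l\frac{r_lK_l\,(K_l\cdot y)}{\sqrt{1+\eta^2((K_l\cdot y)^2-1)}}\right].
$$

Let $y_0$ be the coordinate vector with index $\mu(W)$. When all $r_l=1/L$, this map is smooth for $y$ near $y_0$ and $\eta^2\in[0,1]$. It vanishes at $y_0$, and its Jacobian there is the identity. The actual $r_l$ change it by $O(1/\tau_0)$ in $C^1$.

For large $\tau_0$, the map therefore has a unique zero in a fixed small ball around $y_0$, with Jacobian at least $\frac12$. The second piece lies in this ball at $\tau=\tau_0$, so the pieces join. Since $\eta$ and $\omega$ are comparable here, the lemma follows. ∎

The same three steps apply to (13) itself when $W$ is perturbed, with $u=\sqrt{2\tau}\,y$ in the last step. This shows that regularity is open and that $\mu(W)$ is locally constant.

## Appendix B: Evolution outside the critical window

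We prove Lemma 2 by constructing approximate solutions, in the manner of semiclassical wave packets [20]. The construction is local, so it applies even when the branch is metastable.

*Large fields.* In the unrotated frame, $H/\Gamma$ equals $2\sum_ln_l-|G_0\tilde x|^2/\Gamma$ up to a scalar. The expectation of this operator starts nonpositive, and it cannot increase as $\Gamma$ is lowered. Since $|G_0\tilde x|^2\le C\mathcal N$, we get $\langle\sum_ln_l\rangle\le C/\Gamma_0$ at a large field $\Gamma_0$. The state there is within $C\Gamma_0^{-1/2}$ of the vacuum, up to a phase, and so is $\Phi(\Gamma_0)$.

From now on $\Gamma\le\Gamma_0$, and constants may depend on $\Gamma_0$ but not on $S$. Both schedules satisfy $|\dot\Gamma|\le C/N$ and $|\ddot\Gamma|\le C/N^2$.

*Derivative bounds.* Primes denote derivatives in $\Gamma$. Differentiating $\Gamma\sin\vartheta_l=(K_l\cdot m)\cos\vartheta_l$ gives

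$$
(B\zeta)_l=-\sqrt{r_l}\sin\vartheta_l=O(\omega),
$$

so $\zeta=O(1/\omega)$. Since $d_l=\Gamma\cos\vartheta_l+(K_l\cdot m)\sin\vartheta_l$, the matrices $D$ and $B$ are smooth functions of $(\Gamma,\vartheta)$ that are even in $\vartheta$. We obtain in turn

$$
D',B'=O(1),\qquad B\zeta'=O(\omega^{-1}),\qquad D'',B''=O(\omega^{-2}).
$$

Let $\Omega=(D^{1/2}BD^{1/2})^{1/2}\ge c\omega$ and $Y=\Omega^{1/2}D^{-1/2}$. For a positive matrix $Z\ge z$, the Sylvester equation gives

$$
\|Z'\|\le\frac{\|(Z^2)'\|}{2z},\qquad\|Z''\|\le\frac{\|(Z^2)''\|+2\|Z'\|^2}{2z}.
$$

Hence $\Omega^{(j)}=O(\omega^{1-2j})$ and $Y^{(j)}=O(\omega^{1/2-2j})$ for $j=1,2$. Using also $YB^{-1}=\Omega^{-3/2}D^{1/2}$, we find

$$
Y^{-1},\ Y\zeta=O(\omega^{-1/2}),\qquad Y'Y^{-1}=O(\omega^{-2}).\tag{B1}
$$

One derivative in $\Gamma$ multiplies each bound in (B1) by at most $C\omega^{-2}$.

*Power counting.* Change variables unitarily to $y=Yx$, with ladder operators $b$. Then $H_2$ becomes $2b^\dagger\Omega b$ plus a scalar, and $\phi_\Gamma$ becomes the fixed vacuum $\chi_0$. The small parameter is

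$$
\epsilon=(N\omega^3)^{-1/2}\le S^{-3/4}.
$$

By (B1), the Hamiltonian (18) takes the form $2b^\dagger\Omega b+\mathcal V_1+\mathcal V_2+H_{\rm rem}$, where:

- $\mathcal V_1$ contains $H_3$ and the term with $\zeta$. It is odd, has degree three in $b,b^\dagger$, and has coefficients $O(\omega\epsilon)$.
- $\mathcal V_2$ contains $H_4$ and the generator of the change of variables, whose coefficients are those of $\dot\Gamma\,Y'Y^{-1}$. It has degree four and coefficients $O(\omega\epsilon^2)$.

A time derivative multiplies these coefficient bounds by at most $C/(N\omega^2)=C\omega\epsilon^2$.

On vectors with a bounded number of $b$ quanta, $\|\mathcal N^{k/2}\psi\|\le C\omega^{-k/2}\|\psi\|$. On such vectors, (19) therefore gives $H_{\rm rem}=O(\omega\epsilon^3)$.

*The approximate solution.* Let $\mathcal G$ be the inverse of $2b^\dagger\Omega b$ on $\chi_0^\perp$, with $\mathcal G\chi_0=0$. It conserves the number of quanta. For a bounded number of quanta, $\mathcal G=O(\omega^{-1})$ and $\mathcal G'=O(\omega^{-3})$. Put

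$$
\chi_1=-\mathcal G\mathcal V_1\chi_0,\qquad\chi_2=-\mathcal G(\mathcal V_1\chi_1+\mathcal V_2\chi_0),\qquad E=\langle\chi_0,\mathcal V_1\chi_1+\mathcal V_2\chi_0\rangle .
$$

Then $\chi_j=O(\epsilon^j)$, and $E=O(\omega\epsilon^2)$ is real. By parity, $\langle\chi_0,\mathcal V_1\chi_0\rangle=0$. For $\chi=\chi_0+\chi_1+\chi_2$, we obtain

$$
(\tilde H-E-i\partial_t)\chi=\mathcal V_1\chi_2+(\mathcal V_2-E-i\partial_t)(\chi_1+\chi_2)+H_{\rm rem}\chi=O(\omega\epsilon^3).
$$

By Duhamel's formula, the evolution transports $\Phi(\Gamma)$, up to a phase, with error at most $CS^{-3/4}+C\int\omega\epsilon^3dt$. Wherever $|\dot\Gamma|\ge c/N$,

$$
\int\omega\epsilon^3\,dt\le CN^{-1/2}\int_{g^2S}^\infty\delta^{-7/4}\,d\delta\le CS^{-3/4}.
$$

This covers the linear schedule, and the exponential one down to $\Gamma=\frac12$.

For the exponential schedule, the range $N^{-3}\le\Gamma\le\frac12$ adds $O(N^{-1/2}\ln N)$. Below $N^{-3}$ the transverse field can be dropped at a cost $N\int\Gamma\,dt=O(1/N)$, and $\Phi(N^{-3})=\Phi(0)+o(1)$.

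Finally, $G=0$ at $\Gamma=0$. So $\phi_0$ is the vacuum, and $\Phi(0)=|\xi^{\mu(W)}\rangle$ by Lemma 1. Taking $N$, $S$ and $\Gamma_0$ to infinity, in this order, proves Lemma 2. ∎

## Appendix C: Three patterns

Almost surely, we can relabel the patterns and change their signs so that $(W_{12},W_{13},W_{23})=(a,b,c)$ with $a>b>|c|$. Pattern 1 is then the lowest, by (15). We prove that $W$ is regular, with $\mu(W)=1$, whenever

$$
c\,(a+b)<ab .\tag{C1}
$$

*Probability of the condition.* Inequality (C1) says that $a+b-c>\sqrt{a^2+b^2+c^2}$. In terms of the original entries, the vector $(W_{12},W_{13},W_{23})$ lies within an angle $\arccos(1/\sqrt3)$ of one of the four sign vectors with product $-1$. These vectors are separated by twice that angle, so the four open caps are disjoint. Their total measure is $2(1-1/\sqrt3)$.

*Coordinates.* Put

$$
s=(u_1+u_2+u_3,\;-u_1-u_2+u_3,\;-u_1+u_2-u_3,\;u_1-u_2-u_3).
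$$

Then $\sum_ls_l=0$ and $8V_\tau=\sum_l(s_l^4/4-\alpha_ls_l^2/2)$, where

$$
(\alpha_l/2-\tau)_l=(a+b+c,\;a-b-c,\;-a+b-c,\;-a-b+c).
$$

We have $\alpha_1>\alpha_2>\alpha_3>\alpha_4$. Condition (C1) is equivalent to $\sqrt{a+b}<\sqrt{a-c}+\sqrt{b-c}$. Hence, whenever $\alpha_4\ge0$,

$$
\sqrt{\alpha_1}-\sqrt{\alpha_2}\le\sqrt{\alpha_1-\alpha_4}-\sqrt{\alpha_2-\alpha_4}<\sqrt{\alpha_3-\alpha_4}\le\sqrt{\alpha_3}.\tag{C2}
$$

Stationarity means $s_l^3-\alpha_ls_l=\Lambda$ for a common multiplier $\Lambda$. The Hessian is the form $\sum_lk_lw_l^2$ on the plane $\sum_lw_l=0$, where

$$
k_l=3s_l^2-\alpha_l=2s_l^2+\Lambda/s_l .
$$

By Cauchy–Schwarz, this form is positive definite if, for some $j$,

$$
k_l>0\ \ (l\ne j),\qquad-k_j\sum_{l\ne j}k_l^{-1}<1 .\tag{C3}
$$

Write $t_l=|s_l|$. We consider the maximal stable branch, together with any of its limit points if it ends at finite $\tau$. By Appendix A, these points are bounded and nonzero.

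*Signs.* At the bifurcation, strict interlacing of eigenvalues shows that $\lambda$ is simple, that $\alpha_1>0>\alpha_2$, and that the branch leaves in the direction $s_l\propto1/\alpha_l$. We may therefore start with signs $(+,-,-,-)$. We claim that $s_1>0>s_2,s_3$ throughout, and that $s_4>0$ whenever $\alpha_4\ge0$.

Consider a first failure of the claim. One possibility is $\alpha_4=0$ with $s_4<0$. Then $\Lambda<0$, so $t_1<\sqrt{\alpha_1}$, $t_2>\sqrt{\alpha_2}$ and $t_3>\sqrt{\alpha_3}$. By (C2), this contradicts $\sum_ls_l=0$.

Otherwise some coordinate vanishes, so $\Lambda=0$. Each $t_l$ is then $0$ or $\sqrt{\alpha_l}$, and $t_1+t_4=t_2+t_3$. The ordering of the $\alpha_l$ leaves only the case $t_4=0$ with $\sqrt{\alpha_1}=\sqrt{\alpha_2}+\sqrt{\alpha_3}$. By (C2) this requires $\alpha_4<0$, which is not a failure. The claim follows.

*Stability.* If $\Lambda=0$, then $k_l=2\alpha_l>0$ for every nonzero coordinate, and $k_4=-\alpha_4>0$ if $s_4=0$. Three cases remain.

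(i) Suppose $s_4<0$. Then $\alpha_4<0$ and $\Lambda<0$. We have $k_l>|\Lambda|/t_l$ for $l\ge2$, and $-k_1<|\Lambda|/t_1$. Since $t_1=t_2+t_3+t_4$, condition (C3) holds with $j=1$.

(ii) Suppose $s_4>0$ and $\Lambda>0$. This case uses only $\alpha_1>\alpha_2,\alpha_3$, so we may assume $t_2\ge t_3$. Put $d=t_1-t_2=t_3-t_4$. The inequality $\alpha_1>\alpha_2$ reads $\Lambda<\Lambda_0:=t_1t_2d$, so $0<d<t_3\le t_2$.

At fixed $s$, the Hessian is affine in $\Lambda$ and positive at $\Lambda=0$. It therefore suffices to check it at $\Lambda_0$. There

$$
k_1=(2t_2+d)(t_2+2d),\qquad k_2=(2t_2+d)(t_2-d),\qquad k_4>\Lambda_0/t_4 .
$$

It follows that $k_1^{-1}+k_2^{-1}=d/(\Lambda_0-2d^3)>0$, and hence

$$
\sum_{l\ne3}k_l^{-1}<\frac{t_3}{\Lambda_0-2d^3},\qquad-k_3=\frac{\Lambda_0-2t_3^3}{t_3}<\frac{\Lambda_0-2d^3}{t_3}.
$$

So (C3) holds with $j=3$.

(iii) Suppose $s_4>0$ and $\Lambda<0$. Then $t_l^2<\alpha_l$ for $l=1,4$, and $t_l^2>\alpha_l$ for $l=2,3$. Therefore

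$$
k_2,k_3>2\alpha_3,\qquad t_1+t_4>2\sqrt{\alpha_3}>2t_4,\qquad k_1-k_4>2(t_1^2-t_4^2)>0 .
$$

If $k_4>0$, all four coefficients are positive. Otherwise $t_4^2\le\alpha_4/3$. With $\delta=\alpha_3-\alpha_4$, inequality (C2) gives $t_4=t_3-(t_1-t_2)>\sqrt{\alpha_3}-\sqrt\delta$. Thus

$$
-k_4=\alpha_4-3t_4^2<2t_4\sqrt\delta-2t_4^2\le\delta/2<\alpha_3/2 .
$$

Also $k_1>8(1-1/\sqrt3)\alpha_3-\alpha_3/2>2\alpha_3$. So $-k_4\sum_{l\ne4}k_l^{-1}<3/4$, and (C3) holds with $j=4$.

The Hessian is thus positive definite at every point considered. By the implicit function theorem, the branch cannot end at finite $\tau$, so $W$ is regular. Its eventual signs $(+,-,-,+)$ identify the limit as pattern 1. This proves Theorem 3(a). ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A **32**, 1007 (1985).

[3] H. Nishimori and Y. Nonomura, J. Phys. Soc. Jpn. **65**, 3780 (1996).

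[4] T. Kadowaki and H. Nishimori, Phys. Rev. E **58**, 5355 (1998).

[5] R. Xie and A. Kamenev, Phys. Rev. A **110**, 032418 (2024); arXiv:2405.13240.

[6] S. Knysh, Nat. Commun. **7**, 12370 (2016); arXiv:1506.08608.

[7] T. Caneva, R. Fazio and G. E. Santoro, Phys. Rev. B **78**, 104426 (2008).

[8] N. Defenu, T. Enss, M. Kastner and G. Morigi, Phys. Rev. Lett. **121**, 240403 (2018).

[9] A. P. Itin and P. Törmä, arXiv:0901.4778.

[10] R. Xie, E. Ievlev and A. Kamenev, arXiv:2611.15351.

[11] B. Tyagi, F. Suzuki, V. Chernyak and N. A. Sinitsyn, arXiv:2408.15897; N. A. Sinitsyn, arXiv:2603.22470 and arXiv:2609.14996.

[12] N. A. Sinitsyn, E. A. Yuzbashyan, V. Y. Chernyak, A. Patra and C. Sun, Phys. Rev. Lett. **120**, 190402 (2018); E. A. Yuzbashyan, Ann. Phys. **392**, 323 (2018).

[13] F. Li, V. Y. Chernyak and N. A. Sinitsyn, Phys. Rev. Lett. **121**, 190601 (2018).

[14] C. Sun and N. A. Sinitsyn, Phys. Rev. A **94**, 033808 (2016); R. K. Malla, V. Y. Chernyak, C. Sun and N. A. Sinitsyn, Phys. Rev. Lett. **129**, 033201 (2022).

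[15] Yu. N. Demkov, Sov. Phys. JETP **18**, 138 (1964).

[16] I. Cherednik, Invent. Math. **106**, 411 (1991).

[17] G. Ortiz, R. Somma, J. Dukelsky and S. Rombouts, Nucl. Phys. B **707**, 421 (2005).

[18] A. Maspero and D. Robert, J. Funct. Anal. **273**, 721 (2017).

[19] F. Kubo and T. Ando, Math. Ann. **246**, 205 (1980).

[20] K. Hepp, Commun. Math. Phys. **35**, 265 (1974); G. A. Hagedorn, Ann. Phys. **135**, 58 (1981).
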